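# How High Can a Loss Spike Get under AdaGC? Matching Bounds for Gradient Descent on Normalized Networks and Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGC (Wang et al., 2025) clips each tensor's gradient at $\lambda$ times a moving average, with decay $\beta$, of its past clipped norms. It removes loss spikes in experiments, but its authors give no guarantee of this. We prove one for gradient descent, including learning rates far above the local stability threshold. We bound the largest increase of the loss between any two times in terms of $\varepsilon=(1-\beta)(\lambda-1)$ and the initial cap $\sigma_0\le1$ on the step length.

For every smooth loss that is invariant to rescaling each tensor, every learning rate and every initialization, full-batch descent with tensor-wise AdaGC never raises the loss by more than $O(\varepsilon+\sigma_0^2)$. With one shared threshold and small $\varepsilon+\sigma_0^2$, the same holds for factorizing any matrix $A$, from any initialization, at any learning rate below $1/\|A\|_{\rm op}$. The constants depend on the loss, the learning rate and the initialization. Both results come from a descent inequality that holds for all $C^4$ losses and accumulates error only at fourth order.

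The order $\varepsilon$ is attained near every unstable global minimizer of these models. The grouping of tensors also matters: giving two scalar factors separate thresholds lets the loss rise by a constant, however small $\varepsilon$ is.

## 1. Introduction

Loss spikes interrupt large training runs, and clipping is the usual defense. Wang et al. (2025) argue that clipping should be *adaptive* in time and *local* to each tensor. Their method, AdaGC, has a spike score of zero in nearly all their experiments. Their theorem is a convergence bound for small learning rates, and they state that it does not address the elimination of spikes.

We study spikes that the optimizer creates itself. Near a minimizer whose sharpness (largest Hessian eigenvalue) exceeds $2/\eta$, gradient descent oscillates with growing amplitude. It is not clear that AdaGC should help here. The large gradients are correct and they persist, so the threshold grows exponentially. Clipping might only postpone the spike.

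Both outcomes occur. The table gives the rise of the loss for suitable runs started very close to an unstable global minimizer, with exact gradients and small $\varepsilon$.

| Clipping rule | Loss | Rise of the loss |
|---|---|---|
| Fixed threshold $\tau\le\infty$ | Any smooth loss | $\Omega(\min\{1,\tau^2\})$ |
| Tensor-wise AdaGC | Scale-invariant in each tensor, any $\eta$ | $\Theta(\varepsilon)$ |
| AdaGC, shared threshold | Matrix factorization, $\eta<1/\Vert A\Vert_{\rm op}$ | $\Theta(\varepsilon)$ |
| AdaGC, one threshold per factor | Scalar factorization | $\Omega(1)$ |

Our contributions are the following.

- **A descent inequality for every learning rate.** It holds for any $C^4$ loss and any partition into tensors, and it has explicit constants (Theorem 1).
- **A criterion for spike suppression.** A conserved quantity that oscillations decrease keeps spikes at $O(\varepsilon+\sigma_0^2)$ on compact sets, when $\varepsilon+\sigma_0^2$ is small. Each clipping group must respect it separately (Theorem 2).
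- **Global guarantees.** We treat normalized networks, also with weight decay, and matrix factorization (Theorems 3 and 4). For one nondegenerate scale-invariant tensor, we also allow momentum and relative gradient noise (Proposition 5).
- **Lower bounds.** The order $\varepsilon$ is exact, and locality can destroy it (Theorem 6).

## 2. Related Work

**Gradient clipping.** Norm clipping goes back to Pascanu et al. (2013). Its convergence theory restricts the learning rate in terms of smoothness, for fixed thresholds (Zhang et al., 2020; Koloskova et al., 2023) and for quantile thresholds (Merad & Gaïffas, 2024). That restriction excludes the instability studied here.

**Large learning rates.** Catapults (Lewkowycz et al., 2020), the edge of stability (Cohen et al., 2021) and self-stabilization (Damian et al., 2023) describe how oscillations reduce sharpness. The closest analysis is that of Arora et al. (2022). They show that perturbed normalized descent with small steps oscillates near a manifold of minimizers and follows a sharpness-reducing flow, assuming an eigengap. MacDonald et al. (2025) and MacDonald & Vidal (2026) analyze plain descent near flat minima. Litman (2026) uses squared step lengths to weight a telescoped loss identity. Marion (2026) suggests, from a continuous model, that self-stabilization does not require a spike. Our Theorems 1–4 need no manifold of minimizers, eigengap or injected noise.

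**Symmetries.** We borrow three facts about specific models:

- Norm growth tunes the learning rate of scale-invariant losses (Arora et al., 2019).
- For those losses, weight decay is equivalent to a growing learning rate (Li & Arora, 2020).
- Gradient flow conserves the imbalance between two factors (Du et al., 2018), while large steps reduce it in special cases (Y. Wang et al., 2022).

Lobacheva et al. (2021) document recurrent destabilization under weight decay. Li et al. (2022) clip relative to the weight norm, which caps the angular step by design. AdaGC turns out to enforce such a cap without reading the weights.

## 3. Motivation: Why the Descent Lemma Is Not Enough

Let $Q$ be the sum of the squared step lengths of a run. For an $L$-smooth loss, the descent lemma bounds any rise of the loss by $LQ/2$. Escaping a sharp region by oscillation typically needs $Q$ of order one, however short the steps are. This bound therefore cannot show a benefit from clipping.

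Two properties of AdaGC give a better one.

1. *Spreading.* Apart from the initial cap, a single step carries only an $O(\varepsilon)$ fraction of $Q$.
2. *Reversibility.* The next threshold always permits undoing the last step.

Reversibility cancels the accumulated second-order error. The third-order error alternates in sign. What remains is the sum of fourth powers of the steps, and spreading makes it small.

## 4. Methodology: A Fourth-Order Descent Inequality

### 4.1 Preliminaries

**Notations.** The parameters $\theta=(\theta_1,\dots,\theta_k)$ consist of $k$ tensors, each with its own threshold. The case $k=1$ is a shared threshold. Norms are Euclidean (Frobenius for weight matrices), and derivatives carry the operator norm. Smooth means $C^\infty$.

**Gradient descent with AdaGC.** Fix $\eta>0$, $\lambda\in(1,2]$ and $\beta\in(0,1)$. With $g_t=\nabla f(\theta_t)$,
$$\hat g_{t,i}=\min\Big\{1,\frac{\lambda\gamma_{t-1,i}}{\|g_{t,i}\|}\Big\}g_{t,i},\qquad \gamma_{t,i}=\beta\gamma_{t-1,i}+(1-\beta)\|\hat g_{t,i}\|,$$
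and $\theta_{t+1}=\theta_t+\Delta_t$, where $\Delta_t=-\eta\hat g_t$. Time $0$ may be any time after AdaGC's warm-up, with $\gamma_{-1,i}>0$.

Define the step caps and their maximal growth factor by
$$s_{t,i}=\eta\lambda\gamma_{t-1,i},\qquad \sigma_t^2=\sum_i s_{t,i}^2,\qquad \rho=1+\varepsilon,\qquad \varepsilon=(1-\beta)(\lambda-1).$$
The published values $\lambda=1.04$ and $\beta=0.99$ give $\varepsilon=4\cdot10^{-4}$.

**Spike height.** For $T\le\infty$, let
$$H_T=\sup_{0\le a\le b\le T}\big(f(\theta_b)-f(\theta_a)\big),\qquad Q_T=\sum_{t<T}\|\Delta_t\|^2 .$$
A bound on $H_\infty$ controls slow rises as well as abrupt ones.

### 4.2 The Inequality

**Theorem 1.** Let $f$ be $C^4$, with $\|\nabla^jf\|\le L_j$ for $j=2,3,4$ on the segments $[\theta_t,\theta_{t+1}]$, $t<T$. Put
$$D^2=\sigma_0^2+3\varepsilon Q_T,\qquad M=\frac{\eta L_3^2}{32}+\frac{L_4}{24}.$$
For every learning rate and all $0\le a\le b<T$,
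$$f(\theta_{b+1})-f(\theta_a)+\frac1{8\eta}\sum_{t=a}^{b-1}\|\Delta_t+\Delta_{t+1}\|^2\le D^2\Big(\frac{L_2}{2}+\frac{L_3D}{12}+MQ_T\Big).\tag{1}$$
In particular, the right side bounds $H_T$.

It remains to bound $Q_T$ independently of $\varepsilon$.

### 4.3 Flattening Potentials

Let $f$ be smooth on an open set $\Omega$. An *oscillation mode* is a point $\theta\in\Omega$ with a unit vector $w$ such that, for every tensor $i$ with $w_i\ne0$,
$$\nabla_if(\theta)=0,\qquad (\nabla^2f(\theta)w)_i=\mu_iw_i\quad\text{for some }\mu_i\ge2/\eta .$$
For $k=1$, this is a critical point together with a Hessian eigenvector of eigenvalue at least $2/\eta$.

A *flattening potential* is a function $\Psi\in C^2(\Omega)$ such that

- **(P1)** $\langle\nabla_i\Psi,\nabla_if\rangle\ge0$ on $\Omega$ for each tensor $i$;
- **(P2)** $\nabla^2\Psi(\theta)[w,w]<0$ at every oscillation mode.

A conservation law satisfies (P1) with equality if each tensor's gradient flow preserves it separately.

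**Theorem 2.** Let $\Psi$ be a flattening potential and let $\mathcal K\subset\Omega$ be compact.

**(a)** There are $c,C>0$, depending only on $f,\Psi,\eta,\mathcal K$ and the partition, with the following property. If $\varepsilon+\sigma_0^2\le c$ and $\theta_0,\dots,\theta_{T-1}\in\mathcal K$, then
$$Q_T\le C,\qquad H_T\le C(\varepsilon+\sigma_0^2).$$

**(b)** Suppose also that $k=1$ and $\mathcal K=\{\theta\in\Omega:f\le A_1,\ \Psi\le A_2\}$. Fix $\theta_0$ with $f(\theta_0)<A_1$ and $\Psi(\theta_0)<A_2$. If $\varepsilon+\sigma_0^2$ is small enough, the run never leaves $\mathcal K$, and $\nabla f(\theta_t)\to0$.

## 5. Main Results

### 5.1 Normalized Networks

Call $f$ *scale-invariant* if it is smooth wherever all tensors are nonzero and is unchanged by positive rescaling of any one tensor. This is the standard model of weights followed by normalization. In this subsection, $L_j$ is the maximum of $\|\nabla^jf\|$ over points whose tensors have unit norm. We assume nothing about the critical points of $f$.

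**Theorem 3.** Let $f$ be scale-invariant, with any number $k$ of tensors.

**(a)** For every $\eta>0$ and every $\theta_0$ with nonzero tensors, there is $C$ such that, for all admissible $\lambda,\beta$ and all $\sigma_0\le1$,
$$H_\infty\le C(\varepsilon+\sigma_0^2).$$
The loss converges, and $\liminf_t\|\nabla_if(\theta_t)\|=0$ for each $i$.

**(b)** Add weight decay, so that $\theta_{t+1}=q\theta_t+\Delta_t$ with $\sqrt{\beta\rho}\le q\le1$. Put
$$\vartheta=\frac1q\max\Big\{\sqrt{\rho^2-q^2},\ \max_i\frac{s_{0,i}}{\|\theta_{0,i}\|}\Big\}.$$
For every $\eta$ and all $t,n\ge0$,
$$f(\theta_{t+n})-f(\theta_t)\le\frac{L_2}{2}k\vartheta^2+\frac{L_3}{12}\,n\,(k\vartheta^2)^{3/2}.$$

For $q=1-\omega$ and small initial caps, $\vartheta^2\approx2(\varepsilon+\omega)$. Choosing $\varepsilon\le\omega$ then limits the rise to $O(\sqrt\omega)$ over any window of $1/\omega$ steps, uniformly in the learning rate.

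### 5.2 Matrix Factorization

**Theorem 4.** Let $f(U,V)=\frac12\|UV^\top-A\|^2$, where $A\ne0$ is any matrix and the factors have any width. Let $U$ and $V$ share one threshold. For every $\eta<1/\|A\|_{\rm op}$ and every initialization, there are $c,C>0$ such that $\varepsilon+\sigma_0^2\le c$ implies that the iterates are bounded, $\nabla f(\theta_t)\to0$, and
$$H_\infty\le C(\varepsilon+\sigma_0^2).$$
For $\eta>1/\|A\|_{\rm op}$, every global minimizer has sharpness above $2/\eta$.

Up to its endpoint, the theorem thus covers every learning rate at which a global minimizer can be linearly stable. The sharpness at initialization may be arbitrarily large.

### 5.3 Optimizer Compatibility: Momentum and Noise

The noise condition below is the relative-error assumption of Wang et al. (2025). The orthogonality condition holds whenever each minibatch loss is scale-invariant.

**Proposition 5.** Let $k=1$ and let $f$ be scale-invariant. Suppose that, for some finite set $\mathcal V$ and some $C_0$,
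$$\operatorname{dist}(f(\theta),\mathcal V)\le C_0\|\nabla f(\theta)\|^2\quad\text{on the unit sphere},$$
as holds for Morse–Bott functions. Feed AdaGC any gradients with $g_t\perp\theta_t$ and $\|g_t-\nabla f(\theta_t)\|\le p\|\nabla f(\theta_t)\|$, where $p<1$. Use momentum $\beta_1\in[0,1)$:
$$\Delta_t=\beta_1\Delta_{t-1}-(1-\beta_1)\eta\hat g_t,\qquad\Delta_{-1}=0.$$
Then, for every $\eta$, we have $H_\infty\le C(\varepsilon+\sigma_0^2/\|\theta_0\|^2)$, where $C$ depends only on $f,p,\beta_1$.

### 5.4 Ablation: Adaptivity, Growth Rate and Locality

We return to exact gradients without momentum or weight decay.

**Theorem 6.** Let $\theta^*$ be a global minimizer of a smooth $f$. Suppose its sharpness $S$ exceeds $2/\eta$, and let $w$ be a corresponding unit eigenvector. Start at $\theta_0=\theta^*+\delta w$ with $\delta>0$. Below, $c>0$ does not depend on $\delta,\varepsilon,\tau$.

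**(a) Fixed thresholds.** Under norm clipping at a fixed $\tau\in(0,\infty]$, we have $H_\infty\ge c\min\{1,\tau^2\}$ for all sufficiently small $\delta$.

**(b) Growth rate.** Run AdaGC with any partition, with $s_{0,i}\ge2\delta\|w_i\|$ and $\sigma_0\le B\delta$ for a fixed $B$. Suppose fixed bounds $L_2,L_3,L_4$ hold along the run. If $\varepsilon\le c$ and $\delta^2\le c\varepsilon$, then $H_\infty\ge c\varepsilon$.

**(c) Locality.** Let $f(u,v)=\frac12(uv-1)^2$, with separate thresholds for $u$ and $v$, and let $s_{0,i}=(1+\rho)\delta|w_i|$. Then $H_\infty\ge c$ whenever $\delta,\varepsilon\le c$.

The derivative bounds in (b) hold in the settings of Theorems 3(a) and 4, so there $H_\infty=\Theta(\varepsilon)$. In (c) with $\eta<1$, merging the two thresholds lowers the rise from a constant to $O(\varepsilon+\delta^2)$. Separate thresholds only slow the rise down.

A small fixed threshold can also lower a spike, but it must be tuned to the units of the problem. Replace $f$ by $\ell^2f(\theta/\ell)$. An AdaGC run, with its initial state rescaled, keeps the same relative spike height $H_\infty/\ell^2$. A fixed threshold acts like $\tau/\ell$. For small $\ell$, part (a) then gives a constant relative height. For large $\ell$, moving a distance $\ell$ takes at least $\ell/(\eta\tau)$ steps.

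## 6. Limitations and Future Work

The results concern gradient descent. They do not cover Adam, Lion, Muon or hardware faults, and momentum and noise appear only in Proposition 5. The constants may be large for real networks. We prove stationarity statements, not convergence to a global minimizer, and we do not show that a flattening potential is necessary. An analogue of (1) for tensor-wise clipping followed by Adam remains open.

## 7. Conclusion

For gradient descent on normalized networks and matrix factorization, with small initial steps and a suitable grouping of tensors, AdaGC keeps the loss monotone up to order $(1-\beta)(\lambda-1)$. This order is exact. The analysis suggests that tensors tied together by a conservation law should share a threshold.

## References

- Arora, Li, Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. ICLR.
- Arora, Li, Panigrahi (2022). Understanding gradient descent on edge of stability in deep learning. arXiv:2205.09745.
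- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Damian, Nichani, Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Ghadimi, Feyzmahdavian, Johansson (2015). Global convergence of the heavy-ball method for convex optimization. ECC.
- Koloskova, Hendrikx, Stich (2023). Revisiting gradient clipping. ICML.
- Lewkowycz, Bahri, Dyer, Sohl-Dickstein, Gur-Ari (2020). The large learning rate phase of deep learning. arXiv:2003.02218.
- Li, Arora (2020). An exponential learning rate schedule for deep learning. ICLR.
- Li, Bhojanapalli, Zaheer, Reddi, Kumar (2022). Robust training of neural networks using scale invariant architectures. arXiv:2202.00980.
- Litman (2026). The origin of edge of stability. arXiv:2604.20446.
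- Lobacheva, Kodryan, Chirkova, Malinin, Vetrov (2021). On the periodic behavior of neural network training with batch normalization and weight decay. arXiv:2106.15739.
- MacDonald, Min, Palma, Tarmoun, Xu, Vidal (2025). Convergence rates for gradient descent on the edge of stability for overparametrised least squares. arXiv:2510.17506.
- MacDonald, Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- Marion (2026). Edge flow. arXiv:2606.18080.
- Merad, Gaïffas (2024). Robust stochastic optimization via gradient quantile clipping. arXiv:2309.17316.
- Pascanu, Mikolov, Bengio (2013). On the difficulty of training recurrent neural networks. ICML.
- G. Wang, Li, Chen, Zeng, Yang, Yu, Ma, Shen (2025). AdaGC: enhancing LLM pretraining stability via adaptive gradient clipping. arXiv:2502.11034.
- Y. Wang, Chen, Zhao, Tao (2022). Large learning rate tames homogeneity. ICLR.
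- Zhang, He, Sra, Jadbabaie (2020). Why gradient clipping accelerates training. ICLR.

## Appendix A. Two Properties of AdaGC

Throughout the appendices, write
$$f_t=f(\theta_t),\quad d_{t,i}=\eta\|\hat g_{t,i}\|,\quad d_t=\eta\|\hat g_t\|,\quad e_t=\|\Delta_t+\Delta_{t+1}\|,\quad \varphi_t(u)=f(\theta_t+u\Delta_t).$$

**Lemma A.1 (Spreading).** For any sequence of gradients, $\rho d_{t,i}\le s_{t+1,i}\le\rho s_{t,i}$, and
$$s_{t+1,i}^2\le\zeta s_{t,i}^2+(\rho^2-\zeta)d_{t,i}^2\qquad\text{for every }\zeta\ge\beta\rho.\tag{2}$$
In particular, $d_t^2\le\sigma_t^2\le\sigma_0^2+3\varepsilon\sum_{j<t}d_j^2$.

*Proof.* Drop the indices. We have $d\le s$ and $s_+=\beta s+(\rho-\beta)d$. Thus $s_+/\rho$ is a convex combination of $s$ and $d$, which proves the first claim. Convexity of the square gives
$$s_+^2\le\beta\rho s^2+(\rho^2-\beta\rho)d^2 .$$
This implies (2), because $(\zeta-\beta\rho)(s^2-d^2)\ge0$. Finally, $\beta\rho\le\beta(2-\beta)\le1$ and $\rho^2-1\le3\varepsilon$. Take $\zeta=1$ and sum. ∎

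Define
$$N_t=-\langle g_t,\Delta_t\rangle-\frac{\|\Delta_t\|^2}{2\eta}.$$

**Lemma A.2 (Reversibility).** We have $N_t\ge0$, and for $\kappa\in[1,\rho]$,
$$N_{t+1}-\kappa^2N_t\ge\kappa\varphi_t'(1)+\kappa^2\varphi_t'(0)+\frac{\|\Delta_{t+1}+\kappa\Delta_t\|^2}{2\eta}.\tag{3}$$

*Proof.* The step $\Delta_t$ is the projection of $-\eta g_t$ onto the convex set $\mathcal C_t=\{v:\|v_i\|\le s_{t,i}\text{ for all }i\}$. It therefore maximizes the strongly concave function $v\mapsto-\langle g_t,v\rangle-\|v\|^2/(2\eta)$ there. Hence
$$N_t\ge-\langle g_t,v\rangle-\frac{\|v\|^2}{2\eta}+\frac{\|\Delta_t-v\|^2}{2\eta}\qquad(v\in\mathcal C_t).\tag{4}$$
Taking $v=0$ gives $N_t\ge0$. By Lemma A.1, $-\kappa\Delta_t\in\mathcal C_{t+1}$. Use this vector in (4) at time $t+1$ and subtract $\kappa^2N_t$. ∎

## Appendix B. Upper Bounds

### B.1 Proof of Theorem 1

By Lemma A.1, $d_t\le D$ for $t<T$. Let $E_t=f_t-N_t/2$. Since $\langle g_t,\Delta_t\rangle\le-N_t\le0$, Taylor's theorem gives
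$$f_{t+1}-\tfrac12L_2d_t^2\le E_t\le f_t.\tag{5}$$
Inequality (3) with $\kappa=1$ gives
$$E_{t+1}-E_t\le R_t-\frac{e_t^2}{4\eta},\tag{6}$$
where $R_t$ is the error of the trapezoid rule:
$$R_t=\varphi_t(1)-\varphi_t(0)-\frac{\varphi_t'(0)+\varphi_t'(1)}2=-\frac12\int_0^1u(1-u)\varphi_t'''(u)\,du .$$
In particular, $|R_t|\le L_3d_t^3/12$.

Consecutive errors nearly cancel. Let $t\le T-2$ and $G=\nabla^3f(\theta_{t+1})$. For $j\in\{t,t+1\}$, the integral formula gives
$$\big|R_j+\tfrac1{12}G[\Delta_j]^3\big|\le\tfrac1{24}L_4d_j^4 .$$
By trilinearity,
$$\big|G[\Delta_t]^3+G[\Delta_{t+1}]^3\big|\le L_3e_t(d_t^2+d_td_{t+1}+d_{t+1}^2)\le\tfrac32L_3e_t(d_t^2+d_{t+1}^2).$$
Using $xy\le x^2/(8\eta)+2\eta y^2$, we obtain
$$\frac{|R_t+R_{t+1}|}2\le\frac{L_3}{16}e_t(d_t^2+d_{t+1}^2)+\frac{L_4}{48}(d_t^4+d_{t+1}^4)\le\frac{e_t^2}{8\eta}+\frac M2(d_t^4+d_{t+1}^4).$$

Now sum (6) over $a\le t<b$, using
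$$\sum_{t=a}^{b-1}R_t=\sum_{t=a}^{b-1}\frac{R_t+R_{t+1}}2+\frac{R_a-R_b}2 .$$
The result is
$$E_b-E_a+\frac1{8\eta}\sum_{t=a}^{b-1}e_t^2\le\frac{L_3D^3}{12}+MD^2Q_T .$$
Together with (5), this is (1). ∎

### B.2 Proof of Theorem 2

Fix a closed $r$-neighborhood $\mathcal K'\subset\Omega$ of $\mathcal K$. Take the bounds $L_j$, and $\operatorname{osc}=\max-\min$, over $\mathcal K'$.

**Lemma B.1.** There are $c_1,C_1>0$ and $0<r_1\le\min\{r,1\}$ such that, in every run, $\theta_t\in\mathcal K$ and $d_t\le r_1$ imply
$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le-c_1d_t^2+C_1e_t^2.\tag{7}$$

*Proof.* Suppose not. Then there are points $\theta^n\in\mathcal K$ and consecutive steps $\Delta^n,\bar\Delta^n$, possibly from different runs, with $0<l_n:=\|\Delta^n\|\to0$ and
$$\Psi(\theta^n+\Delta^n)-\Psi(\theta^n)>-l_n^2/n+n\|\Delta^n+\bar\Delta^n\|^2 .$$
By (P1), the left side is at most $\frac12\nabla^2\Psi(\theta^n)[\Delta^n,\Delta^n]+o(l_n^2)$. Along a subsequence, therefore,
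$$\theta^n\to\theta,\qquad\Delta^n/l_n\to w,\qquad\bar\Delta^n/l_n\to-w,\qquad\nabla^2\Psi(\theta)[w,w]\ge0 .$$

Fix $i$ with $w_i\neq0$. Clipping only shortens gradients, so
$$\nabla_if(\theta^n)=-a_n\Delta_i^n,\qquad\nabla_if(\theta^n+\Delta^n)=-\bar a_n\bar\Delta^n_i,\qquad a_n,\bar a_n\ge1/\eta .$$
Subtracting and dividing by $l_n$ gives
$$(a_n\Delta^n_i-\bar a_n\bar\Delta^n_i)/l_n\to(\nabla^2f(\theta)w)_i .$$
Taking the inner product with $w_i$ shows that $a_n+\bar a_n$ converges to a finite $\mu_i\ge2/\eta$. Hence $\nabla_if(\theta)=0$ and $(\nabla^2f(\theta)w)_i=\mu_iw_i$. So $(\theta,w)$ is an oscillation mode, contradicting (P2). ∎

**Part (a).** Set
$$Q^*=1+\big(\operatorname{osc}\Psi+8\eta C_1(\operatorname{osc}f+1)\big)/c_1 .$$
We prove $Q_T\le Q^*$ by induction. Suppose that $\theta_0,\dots,\theta_{T-1}\in\mathcal K$ and $Q_{T-1}\le Q^*$.

For small $c$, Lemma A.1 gives $d_t\le r_1$ for all $t<T$. The segments thus lie in $\mathcal K'$, and $Q_T\le Q^*+1$. After decreasing $c$, independently of $T$, the right side of (1) is at most $1$. Hence
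$$\sum_{t\le T-2}e_t^2\le8\eta(\operatorname{osc}f+1).$$
Summing (7) over $t\le T-2$ gives $Q_{T-1}\le Q^*-1$, so $Q_T\le Q^*$. Theorem 1 now bounds $H_T$.

**Part (b).** Suppose $\theta_0,\dots,\theta_{T-1}\in\mathcal K$. Here $o(1)$ refers to $\varepsilon+\sigma_0^2\to0$, uniformly in $T$. By (a), every step is $o(1)$. Since $k=1$, the descent lemma gives
$$\sum_{t<T}\|g_t\|d_t\le\operatorname{osc}f+L_2Q^*/2.\tag{8}$$

We claim that $\sum_{t\le T-2}e_t^2=o(1)$. By Sard's theorem, the critical values of a smooth real function form a Lebesgue null set. Given $\xi>0$, cover those attained on $\mathcal K$ by finitely many open intervals $I_j$ of total length at most $\xi$.

- On the part of $\mathcal K$ where $f\notin\bigcup_jI_j$, the gradient norm is at least some $2m>0$. If $\theta_t$ lies there, then $\|g_t\|,\|g_{t+1}\|\ge m$. By (8), these times contribute $o(1)$ in total.
- For each visited $I_j$, let $a$ and $b-1$ be the first and last times $t\le T-2$ with $f_t\in I_j$. Then $f_a-f_{b+1}\le|I_j|+o(1)$. By (1), these times contribute at most $8\eta|I_j|+o(1)$.

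Since $\xi$ is arbitrary, the claim follows. Inequality (7) then gives $\Psi(\theta_T)\le\Psi(\theta_0)+o(1)$, and (a) gives $f_T\le f_0+o(1)$. Hence $\theta_T\in\mathcal K$, and by induction the run stays there.

Finally, $Q_\infty<\infty$ gives $d_t\to0$ and hence $s_t\to0$. A clipped step multiplies $s_t$ by $\rho>1$, so infinitely many steps are unclipped. Thus $\liminf\|g_t\|=0$. For any $m>0$, each passage of $\|g_t\|$ from above $2m$ to below $m$ adds at least $m^2/L_2$ to the sum in (8). There are finitely many such passages, so $g_t\to0$. ∎

### B.3 Proof of Theorem 3

Let $r_{t,i}=\|\theta_{t,i}\|$. Scale invariance gives $g_{t,i}\perp\theta_{t,i}$ and
$$|\nabla^jf(\theta)[v]^j|\le L_j\Big(\sum_i\frac{\|v_i\|^2}{\|\theta_i\|^2}\Big)^{j/2}.\tag{9}$$
By orthogonality, $r_{t+1,i}^2=q^2r_{t,i}^2+d_{t,i}^2$. Inequality (2) with $\zeta=q^2$ then shows by induction that
$$s_{t,i}\le q\vartheta\,r_{t,i}\qquad\text{for all }t,i.\tag{10}$$

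**Part (a).** Here $q=1$, and $\vartheta$ is bounded in terms of $\theta_0$ alone. Tensor norms do not decrease along any segment, so the derivatives of $f$ are uniformly bounded along the run. By (9),
$$f_{t+1}-f_t\le\sum_i\Big(\frac{L_2}{2r_{t,i}^2}-\frac1\eta\Big)d_{t,i}^2 .$$
Once $r_{t,i}^2\ge\eta L_2$, the coefficient is at most $-1/(2\eta)$. By (10), the earlier steps of tensor $i$ have $\sum_td_{t,i}^2\le(1+\vartheta^2)\eta L_2$. Since $f$ is bounded, $Q_\infty$ is bounded by a constant depending only on $f,\eta,\theta_0$. Theorem 1 gives the bound on $H_\infty$.

The positive increments of $f_t$ are summable, so $f_t$ converges. As in B.2, each tensor is unclipped infinitely often, which gives the last claim.

**Part (b).** The points $\tilde\theta_t=q^{-t}\theta_t$ have the same losses as $\theta_t$. They follow clipped descent without weight decay, with learning rates $\eta_t=\eta q^{-2t-1}$, steps $q^{-t-1}\Delta_t$ and caps $q^{-t-1}s_{t,i}$.

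Define $N_t$, $E_t$ and $R_t$ for this sequence, using $\eta_t$. The reverse of each step is feasible at the next time, and $\eta_{t+1}\ge\eta_t$. So (4) still gives $N_{t+1}-N_t\ge\varphi_t'(1)+\varphi_t'(0)$, that is, $E_{t+1}\le E_t+R_t$.

By (9) and (10),
$$|R_t|\le\tfrac1{12}L_3(k\vartheta^2)^{3/2},\qquad f_{t+1}-\tfrac12L_2k\vartheta^2\le E_t\le f_t .$$
Summing proves the bound. ∎

### B.4 Proof of Theorem 4

Put $\alpha=\|A\|_{\rm op}$, $X=UV^\top$, $R=X-A$ and $\Gamma=U^\top U-V^\top V$. We show that $\Psi=\frac14\|\Gamma\|^2$ is a flattening potential.

The gradients $\nabla f=(RV,R^\top U)$ and $\nabla\Psi=(U\Gamma,-V\Gamma)$ are orthogonal, which is (P1) for $k=1$.

For (P2), take a mode with $w=(P,W)$ and eigenvalue $\mu\ge2/\eta>2\alpha$. Set $Y_1=PV^\top$, $Y_2=UW^\top$ and $Y=Y_1+Y_2$. The mode equations are
$$RV=0,\qquad R^\top U=0,\qquad\mu P=YV+RW,\qquad\mu W=Y^\top U+R^\top P .$$
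They give $\mu U^\top P=U^\top YV=\mu W^\top V$. The first derivative of $\Gamma$ along $w$ therefore vanishes, and
$$\nabla^2\Psi[w,w]=\langle\Gamma,P^\top P-W^\top W\rangle=\|PU^\top\|^2+\|WV^\top\|^2-\|Y_1\|^2-\|Y_2\|^2 .$$

Since $X^\top R=0$, we have $A^\top A=X^\top X+R^\top R$. In particular, $\|X\|_{\rm op},\|R\|_{\rm op}\le\alpha$. Next,
$$\mu PU^\top=Y_1X^\top+\big(Y_2X^\top+RY_2^\top\big).$$
The two terms in parentheses are orthogonal, because $U^\top R=0$. Their squared norms sum to $\|AY_2^\top\|^2$. Thus $\mu\|PU^\top\|\le\alpha(\|Y_1\|+\|Y_2\|)$. Transposing the problem gives the same bound for $\mu\|WV^\top\|$. Hence
$$\nabla^2\Psi[w,w]\le-\Big(1-\frac{4\alpha^2}{\mu^2}\Big)\big(\|Y_1\|^2+\|Y_2\|^2\big).$$
If $Y_1=Y_2=0$, the mode equations give $\mu\le\alpha$, a contradiction. This proves (P2).

The identity $4\Psi+2\|X\|^2=\|U^\top U\|^2+\|V^\top V\|^2$ shows that joint sublevel sets of $f$ and $\Psi$ are compact. Theorem 2 therefore applies. Its proof gives constants that are uniform over bounded sets of initializations.

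For the last claim, a global minimizer has $\|X\|_{\rm op}=\alpha$ by the Eckart–Young theorem. Let $x,y$ be top left and right unit singular vectors of $X$, and take $w=(xy^\top V,\,yx^\top U)$. Then
$$\|w\|^2=\|V^\top y\|^2+\|U^\top x\|^2\ge2x^\top Xy=2\alpha .$$
Since $x^\top R=0$, we have $\nabla^2f[w,w]=\|Y\|^2\ge(x^\top Yy)^2=\|w\|^4$. The sharpness is therefore at least $2\alpha$. ∎

### B.5 Proof of Proposition 5

Let $r_t=\|\theta_t\|$ and
$$\vartheta=\max\Big\{\frac{\sigma_0}{r_0},\ \frac{1+\beta_1}{1-\beta_1}\sqrt{3\varepsilon}\Big\}.$$
Since $f$ is bounded, we may assume that $\vartheta$ is small.

**Relative step length.** By induction,
$$\langle\theta_t,\Delta_t\rangle=\beta_1\big(\langle\theta_{t-1},\Delta_{t-1}\rangle+\|\Delta_{t-1}\|^2\big)\ge0,$$
so $r_t^2\ge r_0^2+\sum_{j<t}\|\Delta_j\|^2$. Also $(1-\beta_1)d_j\le\|\Delta_j\|+\beta_1\|\Delta_{j-1}\|$. Lemma A.1 therefore gives
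$$\|\Delta_t\|\le\max_{j\le t}s_j\le\vartheta r_t .$$

**Shifted iterates.** Following Ghadimi et al. (2015), put $z_t=\theta_t+\frac{\beta_1}{1-\beta_1}\Delta_{t-1}$, so that $z_{t+1}=z_t-\eta\hat g_t$. Both points lie within $O(\vartheta r_t)$ of $\theta_t$, where $\|\nabla^2f\|=O(r_t^{-2})$. The noise condition gives $\langle g_t,\nabla f(\theta_t)\rangle\ge\sqrt{1-p^2}\,\|g_t\|\|\nabla f(\theta_t)\|$. Thus
$$f(z_{t+1})-f(z_t)\le-\frac{d_t}{r_t}\Big(\sqrt{1-p^2}\;r_t\|\nabla f(\theta_t)\|-O(\vartheta)\Big).$$
An increase has size $O(\vartheta^2)$ and requires $r_t\|\nabla f(\theta_t)\|=O(\vartheta)$. In that case $f(z_t)$ is within $O(\vartheta^2)$ of $\mathcal V$. So the levels that $f(z_t)$ ever crosses upward have total measure $O(\vartheta^2)$. It follows that $f(z_b)-f(z_a)\le O(\vartheta^2)$ for all $a\le b$.

**Original iterates.** The identity $\theta_{t+1}=\beta_1\theta_t+(1-\beta_1)z_{t+1}$ gives
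$$f_{t+1}=\beta_1f_t+(1-\beta_1)f(z_{t+1})+O(\vartheta^2).$$
Hence $f_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jf(z_{t-j})+O(\vartheta^2)$, where $z_j=\theta_0$ for $j\le0$. Comparing two such sums term by term gives $H_\infty=O(\vartheta^2)$. ∎

## Appendix C. Lower Bounds: Proof of Theorem 6

Subtract a constant so that $f\ge f(\theta^*)=0$.

**Part (a).** Let $J=I-\eta\nabla^2f(\theta^*)$ and $\kappa=\eta S-1>1$, so that $\|J\|_{\rm op}=\kappa$. Put $y_t=\theta_t-\theta^*$ and $r=c_0\min\{1,\tau\}$, with $c_0$ small.

Within distance $2r$ of $\theta^*$ nothing is clipped, and $y_{t+1}=Jy_t+O(\|y_t\|^2)$. As long as $\delta\kappa^t\le r$, induction gives $\|y_t\|\le2\delta\kappa^t$ and
$$\|y_t-(-\kappa)^t\delta w\|\le C\sum_{j<t}\kappa^{t-1-j}(\delta\kappa^j)^2\le C'(\delta\kappa^t)^2 .$$
At the last such time, $f_t$ is at least a constant multiple of $r^2$. Since $f_0=O(\delta^2)$, the claim follows.

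**Part (b).** We use (3) with $\kappa=\rho$ to build a Chetaev-type instability function. Put
$$Z_t=N_t-(1+\rho)f_t,\qquad\bar\sigma_t=\rho^t\sigma_0\ge d_t,\qquad\bar e_t=\|\Delta_{t+1}+\rho\Delta_t\| .$$
Then $Z_{t+1}-\rho^2Z_t\ge\Lambda(\varphi_t)+\bar e_t^2/(2\eta)$, where
$$\Lambda(\varphi)=\rho\varphi'(1)+\rho^2\varphi'(0)-(1+\rho)\varphi(1)+\rho^2(1+\rho)\varphi(0).$$
On the monomials $1,u,u^2$, the functional $\Lambda$ takes the values $\varepsilon(1+\rho)^2$, $\varepsilon(1+\rho)$ and $\varepsilon$. Taylor expansion therefore gives
$$\Lambda(\varphi_t)=\varepsilon(1+\rho)^2\,\varphi_t\Big(\frac1{1+\rho}\Big)+K_t+O(d_t^4),$$
where
$$K_t=\frac16\Big(2\rho-1-\frac{\varepsilon}{1+\rho}\Big)\nabla^3f(\theta_t)[\Delta_t]^3 .$$
The first term is nonnegative because $f\ge0$. Moreover,
$$K_{t+1}=-\rho^3K_t+O(\bar\sigma_t^2\bar e_t+\bar\sigma_t^4).$$

Define $\tilde Z_t=Z_t+K_t/(\rho^2+\rho^3)$. In $\tilde Z_{t+1}-\rho^2\tilde Z_t$ the terms in $K_t$ cancel, and $\bar e_t^2/(2\eta)$ absorbs the cross term. This leaves $\tilde Z_{t+1}\ge\rho^2\tilde Z_t-C\bar\sigma_t^4$. Dividing by $\bar\sigma_{t+1}^2$ and summing,
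$$\frac{\tilde Z_T}{\bar\sigma_T^2}\ge\frac{\tilde Z_0}{\sigma_0^2}-\frac{C\bar\sigma_T^2}{\varepsilon}.\tag{11}$$

The vector $-2\delta w$ lies in $\mathcal C_0$, so (4) gives $N_0\ge2\delta^2(S-1/\eta)-O(\delta^3)$. For small $\varepsilon$ and $\delta$, therefore,
$$\tilde Z_0\ge\delta^2\Big(S-\frac2\eta-\frac{\varepsilon S}2\Big)-O(\delta^3)\ge4c_2\sigma_0^2$$
with a fixed $c_2>0$.

Let $T$ be the last time with $\bar\sigma_T^2\le c_2\varepsilon/C$. It exists when $\delta^2/\varepsilon$ is small, and it satisfies $\bar\sigma_T^2\ge c_2\varepsilon/(4C)$. By (11), $\tilde Z_T\ge3c_2\bar\sigma_T^2$. On the other hand,
$$N_T\le-\varphi_T'(0)=3f_T+f_{T+1}-4\varphi_T(\tfrac12)+O(d_T^3),$$
so $\tilde Z_T\le f_T+f_{T+1}+O(\bar\sigma_T^3)$. For small $\varepsilon$, one of these two losses is at least $c_2\bar\sigma_T^2$, a constant multiple of $\varepsilon$. Since $f_0=O(\delta^2)$, the claim follows.

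**Part (c).** Here $\theta^*=(a,1/a)$ and $w$ is parallel to $(1/a,a)$, so both entries of $w$ are nonzero. We have $\partial_if(\theta^*+\xi w)=S\xi w_i+O(\xi^2)$ and $\eta S>2$. Hence there is $\xi_0>0$ such that, for all small $\varepsilon$,
$$\frac{\eta\,\partial_if(\theta^*+\xi w)}{\xi w_i}>1+\rho\qquad(0<|\xi|\le\xi_0,\ i=1,2).$$

Suppose $\theta_t=\theta^*+\xi w$ and $s_{t,i}=(1+\rho)|\xi w_i|$, with $0<|\xi|\le\xi_0$. Both coordinates are then clipped. So $\Delta_t=-(1+\rho)\xi w$, and both caps grow by the factor $\rho$. By induction,
$$\theta_t=\theta^*+(-\rho)^t\delta w$$
until $\rho^t\delta$ exceeds $\xi_0$. The iterates stay on one line and never drift toward a flatter minimizer. The loss rises from $O(\delta^2)$ to a constant multiple of $\xi_0^2$, independently of $\varepsilon$ and $\delta$. ∎
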